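\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\w}{\boldsymbol\omega}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tmin}{\underline\theta}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Limits of Guided Model Merging: A Risk Floor and a Sharp Server-Data Threshold in Gaussian Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In guided model merging, a server fits the coefficients of a few client updates on a small dataset that it reuses in every round. Each fit has few parameters, so one may hope that a small dataset can guide any number of clients. We determine how far this holds for unconstrained, unpenalized coefficient search in isotropic Gaussian linear regression. The dimension is $d$, the server has $n$ exactly labeled samples, and $J$ honest clients with $m$ samples each report once. We take $nm/d\to\beta$ and $\log J=o(m)$, with buffer size and delay $o(n/\log J)$. The test and server losses then follow an explicit planar differential equation that is independent of the eviction rule and the delays. If client labels have noise variance $\sigma^2>0$, the limiting excess risk, started at $1$, never falls below $\sigma^2/(\sigma^2+\beta)$. This bound is tight as $\beta\to\infty$, where it matches the risk of least squares on only $n$ clients. With clean labels, exact search drives the limiting risk to zero if and only if $\beta\ge3+2\sqrt2$. We also solve the case of synchronous rounds that merge $\gamma n$ fresh updates, $0<\gamma<1$. There the floor persists and the threshold is larger.
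\end{abstract}

\section{Introduction}

Federated learning (FL) trains a model on data that stays with its owners~\cite{fedavg}. Often the server also has a little trusted data, which it can use to decide how client updates are combined. The \texttt{Feddle} framework of Zhu et al.~\cite{feddle} stores updates as \emph{anchors} in a \emph{model atlas}. In each round it minimizes the server's loss over all linear combinations of the anchors, with negative coefficients allowed.

\head{Reuse of Server Data.}
For in-domain server data, Theorem~1 of \cite{feddle} states that this search converges at least as fast as \texttt{FedAvg}. The size of the server set does not appear in that theorem, because its proof works with the expected server loss. Zhu et al.\ argue informally that a small atlas limits overfitting when the set is small. However, the same samples are used in every round, and each new update starts from a model already fitted to them. We ask whether the guarantee extends to a finite server set, and how large that set must be.

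We answer this for an instance that favors the method. The model is linear, the features are standard Gaussian in $\mathbb R^d$, and the server's $n$ labels are exact. Every update comes from a new, honest client with $m$ samples. For a small atlas and short delays, in the limit $n,m\to\infty$ with $nm/d\to\beta$, we find the following.

\begin{center}
\fbox{\parbox{0.93\linewidth}{
\textit{Finding 1}: With noisy client labels, the search stalls at a positive risk. For large $\beta$ this risk is asymptotic to $\sigma^2d/(nm)$. Each server sample thus lets through one client's worth of data.

\smallskip
\textit{Finding 2}: With clean client labels, the limiting risk of exact search tends to zero if and only if $\beta\ge3+2\sqrt2\approx5.83$.}}
\end{center}

\head{Contributions.}
\begin{itemize}
\item \textbf{(1)} We derive the limiting dynamics on this instance for every non-anticipating eviction rule, delay pattern and relaxation schedule allowed by Assumptions~\ref{as:data}--\ref{as:small} (Theorem~\ref{thm:ode}).
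\item \textbf{(2)} We prove a risk floor common to all these choices, and show that exact search attains it as $\beta\to\infty$ (Theorem~\ref{thm:noisy}). The floor binds the best iterate of runs that may be superpolynomially long.
\item \textbf{(3)} We locate the threshold for clean labels. Damping the search raises it. Over-relaxation lowers it, but never to $\beta=1$ (Theorem~\ref{thm:clean}).
\item \textbf{(4)} We show that an atlas of $\gamma n$ fresh, undelayed updates removes neither barrier (Theorem~\ref{thm:large}).
\end{itemize}

These are lower bounds for coefficient search, and other algorithms can avoid them. On the same instance, \texttt{FedAvg} with a small step size goes below the floor without any server data (Section~\ref{sec:base}).

\section{Related Work}

\noindent\textbf{Aggregation Guided by Server Data.}
Besides \cite{feddle}, the closest work is \texttt{SmartFL}~\cite{smartfl}, which fits convex combinations of client models on proxy data. Its generalization bound concerns one aggregation, given the received models. \texttt{MeritFed}~\cite{meritfed} fits simplex weights, and its rate contains an additive term for the accuracy of that fit on the population loss. Tepav\v{c}evi\'c et al.~\cite{oneshot} give necessary and sufficient server sample sizes for one-shot averaging with deterministic weights in fixed dimension. These results do not track the dependence that builds up when one dataset selects the coefficients round after round. We are not aware of an earlier exact threshold or tight floor for that process.

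\head{Subspace Search.}
Worst-case analyses of search over stored directions include \cite{dt} and the recent limited-memory lower bounds of \cite{forget}. There the search uses the true objective, so limited memory slows convergence. Here the search uses an empirical objective, and convergence can stop.

\head{Holdout Reuse.}
Adaptive reuse of a holdout set is known to cause overfitting~\cite{dwork}. The mechanism behind our floor is that of the boosting attack of Blum and Hardt~\cite{ladder}, which combines random predictors according to their holdout scores. In our setting there is no attacker and every direction carries real signal. We compute how much of that signal is collected before the holdout is exhausted.

\head{High-Dimensional Dynamics.}
Describing online learning by a differential equation for a few statistics is an established method~\cite{saad,bgj,veiga}, and our martingale argument on bounded time intervals is standard. Additional work is needed for the reused data, adaptively retained anchors, delays and long horizons. We control the anchors by the union bound used for restricted isometries~\cite{ct}.

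\section{Problem Statement}

\noindent\textbf{Hybrid Linear Regression.}
The target is $\w^*\in\mathbb R^d$. The server holds $X_S\in\mathbb R^{n\times d}$ and the labels $X_S\w^*$. Client $i$ holds $X_i\in\mathbb R^{m\times d}$ and $y_i=X_i\w^*+\sigma\varepsilon_i$. The excess risk and the server loss are
\[
F(\w)=\|\w-\w^*\|^2,\qquad F_S(\w)=\tfrac1n\|X_S(\w-\w^*)\|^2 .
\]

\head{Coefficient Search.}
The atlas $\mathcal A_k$ of round $k$ has at most $M$ anchors. It consists of $N_k\ge1$ fresh updates and a subset of $\mathcal A_{k-1}$, which we call the retained anchors. The server computes
\begin{equation}\label{eq:search}
\hat\w^k=\operatorname*{arg\,min}_{\w\in\w^k+\operatorname{span}\mathcal A_k}F_S(\w),
\qquad \w^{k+1}=\w^k+\theta_k(\hat\w^k-\w^k).
\end{equation}
\emph{Exact search} means $\theta_k\equiv1$. This is the in-domain search as defined in \cite{feddle}, where the fallback penalty is set to zero for in-domain data. We also allow damping ($\theta_k<1$) and over-relaxation ($\theta_k>1$) as possible remedies. Only the span of the anchors matters, so normalizing them has no effect on \eqref{eq:search}.

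\head{Asynchronous Communication.}
The run has $K$ rounds and $J$ updates, numbered $0,\dots,J-1$ in the order of merging. The model $\w^k$ contains $I_k=N_0+\dots+N_{k-1}$ updates. The delay is at most $\tau$ if each update $i$, merged in round $k$, was trained from some $\w^{k'}$ with $k'\le k$ and $i-I_{k'}\le\tau$.

\section{Limits of Guided Merging}

\subsection{Mechanism}

We begin with an informal account. Let $R$ and $S$ be the current values of $F$ and $F_S$, and put
\begin{equation}\label{eq:s}
s=\frac{\beta S}{R+\sigma^2}.
\end{equation}
On the server's data, the correlation between a fresh update and the residual is about $(\sqrt s+Z)/\sqrt n$ up to sign, with $Z$ standard normal. The term $\sqrt s$ is signal and $Z$ is chance. The search fits both, so on average each update removes a fraction $(1+s)/n$ of the server loss. Hence $S$ decays exponentially even when $R$ does not. The fitted coefficients are proportional to $\sqrt S$, so the model eventually stops moving.

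\subsection{Theoretical Analysis}

We use the following assumptions, and write $o_P(1)$ for a term that tends to zero in probability. Appendix~\ref{sec:proof} contains the proofs.

\begin{assumption}[Data]\label{as:data}
All entries of $X_S$, $X_i$ and $\varepsilon_i$ are independent standard normal variables. Each client reports once. The initial model is deterministic, with $F(\w^0)=1$.
\end{assumption}

\begin{assumption}[Local training]\label{as:local}
Client $i$ runs $Q\in\{1,2,\dots,\infty\}$ steps of gradient descent on $\frac12\|X_i\w-y_i\|^2$ with step size $\alpha/\|X_i\|^2$, where $\alpha\in(0,1]$. It reports its displacement.
\end{assumption}

\begin{assumption}[Non-anticipating server]\label{as:server}
The number $N_k$, the factor $\theta_k$, the retained anchors and the delays of round $k$ depend only on the server's data, the clients merged in earlier rounds and independent randomness. We have $\theta_k\in[\tmin,2-\tmin]$ for a fixed $\tmin\in(0,1]$. Anchors are retained from round $k$ only if $\theta_k=1$.
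\end{assumption}

\begin{assumption}[Scaling]\label{as:scale}
The noise level $\sigma\ge0$ is fixed. As $n\to\infty$, we have $nm/d\to\beta\in(0,\infty)$, $J\ge n$ and $\log J=o(m)$.
\end{assumption}

\begin{assumption}[Small atlas and delay]\label{as:small}
$(M+\tau)\log J=o(n)$.
\end{assumption}

For example, one can take $m=n$, $d\sim n^2/\beta$, $M+\tau\le\sqrt n$ and $J=\lfloor\exp(n^{1/3})\rfloor$. Assumption~\ref{as:server} covers first-in-first-out eviction. It also covers eviction by the size of the previous round's coefficients, as in \cite{feddle}.

\begin{theorem}[Limiting dynamics]\label{thm:ode}
Let Assumptions~\ref{as:data}--\ref{as:small} hold. Put $\theta(t)=\theta_k$ for $I_k\le nt<I_{k+1}$, and keep the last value after the run ends. With $s$ as in \eqref{eq:s}, let $(R,S)$ solve
\begin{equation}\label{eq:ode}
R'=-2\theta sR+\theta^2(1+s)S,\qquad S'=-\theta(2-\theta)(1+s)S,\qquad R(0)=S(0)=1 .
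\end{equation}
Then, for every fixed $T$,
\[
\max_{k:\,I_k\le Tn}\Big(|F(\w^k)-R(I_k/n)|+|F_S(\w^k)-S(I_k/n)|\Big)=o_P(1).
\]
If $\inf_tR(t)$ is bounded below by a positive constant independent of $n$ and of the realized schedule, the maximum may be taken over all $k\le K$.
\end{theorem}

\begin{remark}
Equation~\eqref{eq:ode} does not involve $M$, $\tau$, $Q$ or the eviction rule. Its clock is the number of updates per server sample. Shrinking an atlas that is already small therefore does not reduce overfitting.
\end{remark}

\begin{theorem}[Noisy clients]\label{thm:noisy}
Let Assumptions~\ref{as:data}--\ref{as:small} hold with $\sigma>0$. Then
\begin{equation}\label{eq:floor}
\min_{k\le K}F(\w^k)\ge\frac{\sigma^2}{\beta+\sigma^2}-o_P(1).
\end{equation}
For exact search with $J/n\to\infty$, we have $F_S(\w^K)\to0$ and $F(\w^K)\to R_\infty$ in probability, for a constant $R_\infty$. If $\beta>2\log(1+\beta/\sigma^2)$, then
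\[
\frac{\sigma^2}{\beta+\sigma^2}\le R_\infty\le\frac{\sigma^2}{\beta-2\log(1+\beta/\sigma^2)} .
\]
\end{theorem}

\begin{remark}
For fixed $\sigma$ and $\beta\to\infty$, both bounds are asymptotic to $\sigma^2/\beta$. So is the limiting risk $\sigma^2/(\beta-1)$ of least squares on $nm$ noisy samples. The search has seen $J\gg n$ clients, yet it performs like a learner with $n$ of them. Since \eqref{eq:floor} binds the best iterate, no stopping rule helps.
\end{remark}

For clean labels and $\theta\in(0,2)$, define
\[
P_\theta(q)=\beta q^2-(\beta-1)q+\frac2\theta-1,\qquad
\beta_c(\theta)=\frac{(\sqrt2+\sqrt{2-\theta})^2}{\theta}.
\]
The function $\beta_c$ decreases from $\infty$ to $1$, and $\beta_c(1)=3+2\sqrt2$.

\begin{theorem}[Clean clients]\label{thm:clean}
Let Assumptions~\ref{as:data}--\ref{as:small} hold with $\sigma=0$.

\textup{(a)} Suppose that $\theta_k\le\bar\theta$ for all $k$, where $\bar\theta<2$ is fixed, and that $\beta<\beta_c(\bar\theta)$. Then $\min_{k\le K}F(\w^k)\ge c-o_P(1)$ for a constant $c>0$. For exact search with $\beta<3+2\sqrt2$ and $J/n\to\infty$,
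\begin{equation}\label{eq:closed}
F(\w^K)\to\sqrt2\,\exp\Big(-\frac{3\beta-1}{2}\int_0^1\frac{dq}{P_1(q)}\Big)\quad\text{in probability.}
\end{equation}

\textup{(b)} Suppose that $\theta_k\equiv\theta$ is fixed and $\beta\ge\beta_c(\theta)$. Then the largest root $q_+$ of $P_\theta$ lies in $(0,1)$. For every fixed $T$, uniformly over $I_k\le Tn$,
\[
F(\w^k)\le q_+^{-1}\exp\big(-\theta(2-\theta)(1+\beta q_+)I_k/n\big)+o_P(1).
\]
\end{theorem}

\begin{remark}
The faster rate in \cite[Theorem~1]{feddle} assumes that the gradient variance is at most $C$ times the squared gradient norm. For $\sigma=0$, the gradient of a random client satisfies this with equality for $C=(d+1)/m$ (Section~\ref{sec:base}). The threshold for exact search is therefore $n\sim(3+2\sqrt2)\,C$. Well below it, guidance is harmful: \eqref{eq:closed} tends to $2$ as $\beta\to0$, so the risk doubles while the server loss vanishes.
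\end{remark}

\begin{theorem}[Large atlas]\label{thm:large}
Let Assumptions~\ref{as:data}--\ref{as:scale} hold, with $\log J=o(n)$ and $J/n\to\infty$. Suppose that each round is an exact search over $N$ fresh updates trained from the current model, with no retained anchors, and that $N/n\to\gamma\in(0,1)$. For each fixed $k$, the pair $(F(\w^k),F_S(\w^k))$ converges in probability to the $k$-th iterate, from $(1,1)$, of
\begin{equation}\label{eq:map}
R^+=\frac{R+uS}{(1+u)^2}+\frac{\gamma S}{(1-\gamma)(1+u)},\qquad
S^+=\frac{(1-\gamma)S}{1+u},\qquad u=\gamma s .
\end{equation}

\textup{(a)} If $\sigma>0$, then \eqref{eq:floor} holds. Moreover, $\min_{k\le K}F(\w^k)\ge\frac{\sigma^2}{(1-\gamma)\beta}-O(\beta^{-2})-o_P(1)$, where $O(\cdot)$ refers to $\beta\to\infty$ with $\gamma,\sigma$ fixed.

\textup{(b)} If $\sigma=0$, the iterates of $R$ tend to zero if and only if
\[
\beta\ge\frac{(1+\sqrt{2-\gamma})^2}{(1-\gamma)^3}.
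\]
Below this value, $\min_{k\le K}F(\w^k)\ge c-o_P(1)$ for a constant $c>0$.
\end{theorem}

\begin{remark}
This threshold increases with $\gamma$ and tends to $3+2\sqrt2$ as $\gamma\to0$. In the noisy case with large $\beta$, the effective number of clients falls from $n$ to at most $n-N$.
\end{remark}

\section{Comparison with Baselines}\label{sec:base}

\noindent\textbf{Server Data Only.}
Gradient training on $F_S$ moves only in the row space of $X_S$. The projection of $\w^0-\w^*$ on this space has expected squared norm $n/d\to0$, so the risk stays above $1-o_P(1)$. For large $\beta$, guided merging is far better.

\head{Client Data Only.}
Let $e=\w-\w^*$. The gradient $X_i^\top(X_i\w-y_i)/m$ has mean $e$. Since $\E\|x\|^2\ip xe^2=(d+2)\|e\|^2$ for standard Gaussian $x$, its total variance is $((d+1)\|e\|^2+d\sigma^2)/m$. Run \texttt{FedAvg} with one client per round, one local step and step size $\eta=\epsilon m/d$, where $0<\epsilon\le\frac12$. For large $n$,
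\[
\E F(\w^{k+1})\le(1-\eta)\,\E F(\w^k)+\eta\epsilon\sigma^2,\qquad\text{so}\qquad \E F(\w^k)\le e^{-\eta k}+\epsilon\sigma^2 .
\]
As $\eta\sim\epsilon\beta/n$, any fixed accuracy is reached with $O(n)$ updates. The comparison with \texttt{FedAvg} in \cite{feddle} therefore fails on this instance for exact search on a reused server set, whenever $\sigma>0$ or $\beta<3+2\sqrt2$.

\head{Pooling Before the Search.}
For fixed $B$, suppose that the server sums the gradients of $B$ clients, taken at the same model, into one anchor. Up to scale, this is the update of one client with $Bm$ samples and $Q=1$. Our theorems then apply with $B\beta$ in place of $\beta$. Pooling enough clients thus crosses the threshold and makes the floor as small as desired.

\section{Conclusion}

In Gaussian linear regression, a reused server set can guide only a limited amount of training by unconstrained coefficient search. We computed this limit for noisy clients and found the server size at which it disappears for clean ones. The results are asymptotic. They do not cover a positive fallback penalty, a search stopped early near its fallback initialization, or simplex constraints. These variants can move the model even when the server loss is zero, and their limits remain open.

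\appendix
\section{Proof}\label{sec:proof}

Write $A=X_S/\sqrt n$, $\hat x=x/\|x\|$ and $b(R)=\sqrt{\beta R/(R+\sigma^2)}$, so that $s=b(R)^2S/R$. Matrix norms are operator norms. Assumption~\ref{as:scale} gives $m\to\infty$, $n/d\sim\beta/m$ and $m/d\sim\beta/n$.

Besides standard scalar concentration, we use the following bound~\cite{ds}. For $p\ge q$, with probability at least $1-2e^{-t^2/2}$, every singular value of a $p\times q$ standard Gaussian matrix lies in
\begin{equation}\label{eq:ds}
[\sqrt p-\sqrt q-t,\ \sqrt p+\sqrt q+t].
\end{equation}
We start with two lemmas, on a single update and on the differential equation.

\begin{lemma}\label{lem:update}
Let a client start from $\w^*+e$ with $e\ne0$ fixed. On an enlarged probability space, its update is almost surely a nonzero multiple of
\[
v=\frac a{\sqrt n}\,\hat e+\frac{\xi}{\sqrt d},\qquad \xi\sim\mathcal N(0,I_d).
\]
The scalar $a$ may depend on $\xi$. For each $\delta>0$ there is $c>0$ such that $\Pr(|a-b(\|e\|^2)|>\delta)\le e^{-cm}$ for all large $n$, uniformly in $e$, $Q$ and $\alpha$. Also, $v$ lies in a given subspace of codimension at least two with probability zero.
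\end{lemma}

\begin{proof}
Drop the client index. Let $R=\|e\|^2$, $\eta=\alpha/\|X\|^2$, $z=X\hat e$ and $w=Xe-\sigma\varepsilon$. The update is
\[
\Delta=-X^\top\varphi(XX^\top)w,\qquad \varphi(\lambda)=\eta\sum_{0\le l<Q}(1-\eta\lambda)^l .
\]
Let $O$ be orthogonal with $Oe=e$. Replacing $X$ by $XO$ preserves the law of the data, fixes $w$ and $XX^\top$, and sends $\Delta$ to $O^\top\Delta$. The component $\Delta_\perp$ orthogonal to $e$ is nonzero almost surely, because $m<d$. Given its length and $\ip\Delta{\hat e}$, its direction is therefore uniform in $e^\perp$. This proves the last claim.

Take independent variables $\chi\sim\chi_{d-1}$ and $\zeta\sim\mathcal N(0,1)$, and set
\[
\xi=\zeta\hat e-\chi\frac{\Delta_\perp}{\|\Delta_\perp\|},\qquad
v=-\frac{\chi\,\Delta}{\sqrt d\,\|\Delta_\perp\|},\qquad
a=\sqrt{\frac nd}\Big(-\frac{\chi\ip\Delta{\hat e}}{\|\Delta_\perp\|}-\zeta\Big).
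\]
Then $\xi$ is standard Gaussian and $v$ has the stated form.

Fix a small $\epsilon>0$. The coordinates of $(z,w)$ are independent Gaussian pairs with correlation $\varrho=\sqrt{R/(R+\sigma^2)}$. Outside an event of probability $e^{-cm}$, the eigenvalues of $XX^\top/d$, together with $\chi/\sqrt d$ and $\|z\|/\sqrt m$, are within $\epsilon$ of $1$, and
\[
|\ip z{\hat w}/\sqrt m-\varrho|\le\epsilon,\qquad|\zeta|\le\epsilon\sqrt m .
\]
On $(0,1/\eta]$, the function $\varphi$ is nonincreasing and $\lambda\varphi(\lambda)$ is nondecreasing. Hence $\varphi(XX^\top)$ is a positive multiple of $I+O(\epsilon)$, and
\[
-\ip\Delta{\hat e}/\|\Delta\|=\sqrt{m/d}\,(\varrho+O(\epsilon)).
\]
This tends to zero, so $\|\Delta_\perp\|\sim\|\Delta\|$. Thus $a=\sqrt\beta\,\varrho+O(\epsilon)+o(1)$.
\end{proof}

\begin{lemma}\label{lem:ode}
Let $\mu=\tmin(2-\tmin)$. For every schedule, \eqref{eq:ode} has a global solution, and
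\[
R\ge S,\qquad e^{-(1+\beta)t}\le S(t)\le e^{-\mu t},\qquad |R'|\le(4+8\beta)S .
\]
In particular, $R$ is bounded and converges, uniformly over schedules.
\end{lemma}

\begin{proof}
As long as $R>0$, we have $S>0$, and the gap $G=R-S$ satisfies
\begin{equation}\label{eq:gap}
G'=2\theta(S-sG),\qquad G(0)=0 .
\end{equation}
So $G\ge0$, which gives $s\le\beta$. The remaining bounds follow from $\mu\le\theta(2-\theta)\le1$ and $sR\le\beta S$. They prevent $R$ from reaching $0$ or $\infty$ in finite time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ode}]
Choose a constant $\rho>0$ such that $R(t)\in[2\rho,1/(2\rho)]$ on $[0,T]$ for the first claim, and on $[0,\infty)$ for the second. Lemma~\ref{lem:ode} and the hypothesis permit this.

\emph{Step 1: one update at a time.}
Let $v_i,a_i,\xi_i$ be given by Lemma~\ref{lem:update} for update $i$. For $I_k\le i<I_{k+1}$, write $\theta$ for $\theta_k$. Let $V_i$ be the span of the anchors retained in round $k$ and of $v_{I_k},\dots,v_{i-1}$, and let $\Pi_i$ be the orthogonal projection onto $AV_i$. By the last claim of Lemma~\ref{lem:update}, $Av_i\notin AV_i$ almost surely. So $A$ is injective on the span of each atlas.

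Let $\tilde v_i\in v_i+V_i$ satisfy $A\tilde v_i=(I-\Pi_i)Av_i$. Starting from $e_0=\w^0-\w^*$, define
\begin{equation}\label{eq:seq}
r_i=Ae_i,\qquad e_{i+1}=e_i-\theta\,\frac{\ip{r_i}{A\tilde v_i}}{\|A\tilde v_i\|^2}\,\tilde v_i .
\end{equation}
Within a round, the vectors $A\tilde v_i$ are orthogonal to each other and to the images of the retained anchors. The residual $r_{I_k}$ is also orthogonal to those images, because retention follows an exact search. By induction, $e_{I_k}=\w^k-\w^*$. With $R_i=\|e_i\|^2$ and $S_i=\|r_i\|^2$, we have
\begin{equation}\label{eq:mono}
S_{i+1}=S_i-\theta(2-\theta)\ip{r_i}{A\tilde v_i}^2/\|A\tilde v_i\|^2\le S_i .
\end{equation}
Stop at the first index $\iota$ with $R_\iota\notin[\rho,1/\rho]$ or $\iota=J$. From that index on, extend all Gaussian sequences by independent copies.

Let $\mathcal F_i$ be generated by $X_S$, the server's randomness, and clients $0,\dots,i-1$ with their auxiliary variables. By Assumption~\ref{as:server}, $e_i$, $V_i$, $\theta$ and the starting model of client $i$ are $\mathcal F_i$-measurable. Hence $\xi_i$ is independent of $\mathcal F_i$. Put
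\[
H=(X_SX_S^\top/d)^{1/2},\qquad \psi_i=(X_SX_S^\top)^{-1/2}X_S\xi_i .
\]
Then $\psi_i\sim\mathcal N(0,I_n)$ is independent of $\mathcal F_i$. Update $i$ starts from the error $e_j$, where $j=j(i)\ge i-\tau$ is the first index of some round. Thus
\begin{equation}\label{eq:v}
v_i=\frac{a_i}{\sqrt n}\hat e_j+\frac{\xi_i}{\sqrt d},\qquad
\sqrt n\,Av_i=a_i\frac{r_j}{\sqrt{R_j}}+H\psi_i .
\end{equation}

Let $p_i=(I-\Pi_i)r_i$. Let $h_i\in AV_i$ be the vector with $\ip{h_i}{Ax}=\ip{e_i}x$ for all $x\in V_i$. These two vectors are $\mathcal F_i$-measurable and orthogonal, and
\begin{equation}\label{eq:ph}
\ip{r_i}{A\tilde v_i}=\ip{p_i}{Av_i},\qquad \ip{e_i}{\tilde v_i}=\ip{e_i}{v_i}-\ip{h_i}{Av_i}.
\end{equation}
Given $\mathcal F_i$, the variables $Z_i=\ip{\hat p_i}{\psi_i}$ and $U_i=\ip{\hat h_i}{\psi_i}$ are therefore independent standard normals. If $p_i$ or $h_i$ vanishes, complete $(\hat p_i,\hat h_i)$ measurably to an orthonormal pair.

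\emph{Step 2: a good event.}
With probability tending to one, the following statements hold together.
\begin{itemize}
\item[(i)] $\|H-I\|\le2\sqrt{n/d}$ and $S_0=1+o(1)$.
\item[(ii)] $a_i=b(R_{j(i)})+o(1)$ for all $i<\iota$.
\item[(iii)] For every set of at most $M+\tau$ indices, the Gram matrices of the $\xi_i/\sqrt d$ and of the $\psi_i/\sqrt n$ are $I+o(1)$.
\item[(iv)] For all $i<\iota$, we have $|\ip{\hat e_i}{\xi_i}|\le3\sqrt{\log J}$. Also $|\ip x{\psi_i}|\le3\|x\|\sqrt{\log J}$ for $x=(H-I)p_i$, for $x=(H-I)h_i$, and for $x=Hr_l$ with $l\le i$.
\end{itemize}
Statement (i) follows from \eqref{eq:ds} and the law of large numbers. Statement (ii) follows from Lemma~\ref{lem:update} and $\log J=o(m)$. For (iii), use \eqref{eq:ds} with $t=2\sqrt{(M+\tau)\log J}=o(\sqrt n)$ and a union bound over at most $J^{M+\tau}$ sets. Statement (iv) is a union bound over $O(J^2)$ conditionally Gaussian variables.

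Steps 3 and 4 are deterministic on this event. Their $o(1)$ terms are uniform in $i<\iota$, and $S_i\le2$ throughout.

\emph{Step 3: retained anchors and delays.}
In \eqref{eq:v}, the terms containing $a_i$ contribute vectors of norm $O(n^{-1/2})$ to $v_i$ and to $Av_i$. Any $M+\tau$ of these vectors form a matrix of norm $o(1)$. So (iii) also holds for the $v_i$ and for the $Av_i$ with $i<\iota$. It follows that
\begin{equation}\label{eq:unit}
\|\tilde v_i\|=1+o(1),\qquad\|A\tilde v_i\|=1+o(1),\qquad\|h_i\|\le2\sqrt{R_i}.
\end{equation}

Fix $i$ and $j=j(i)$. Let $V'$ be the span of the anchors retained at index $j$ and of $v_j,\dots,v_{i-1}$. There are at most $M+\tau$ of these, and $V'$ contains both $V_i$ and $e_i-e_j$. Let $\Pi'$ be the orthogonal projection onto $AV'$. The residual $r_j$ is orthogonal to the retained images. For $j\le l<i$, statement (iv) and \eqref{eq:v} give $\ip{r_j}{Av_l}^2=O(S_j\log J/n)$. Near-orthonormality now yields
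\[
\|\Pi'r_j\|^2=O(S_j\,\tau\log J/n)=o(S_j).
\]
Since $(I-\Pi')r_i=(I-\Pi')r_j$ and $S_i\le S_j$, we have $\|\Pi'r_i\|\le\|\Pi'r_j\|$. Hence $S_j=(1+o(1))S_i$, and
\begin{equation}\label{eq:slow}
\|r_i-r_j\|+\|r_i-p_i\|=o(\sqrt{S_i}),\qquad \|e_i-e_j\|=o(1),\qquad \ip{h_i}{r_j}=o(1).
\end{equation}
The second estimate uses that $A$ is nearly isometric on $V'$. The third uses $h_i\in AV'$.

\emph{Step 4: increments.}
Let $s_i=\beta S_i/(R_i+\sigma^2)$ and $W_i=\sqrt{s_i}+Z_i$. Insert \eqref{eq:v} into \eqref{eq:ph}. By (i) and (iv), the terms with $H-I$ and with $\ip{e_i}{\xi_i}$ carry a factor $O(\sqrt{\log J/m})=o(1)$. With (ii) and \eqref{eq:slow}, we obtain
\begin{align}
\sqrt n\,\ip{r_i}{A\tilde v_i}&=(1+o(1))\sqrt{S_i}\,(W_i+o(1)),\label{eq:corr}\\
\sqrt n\,\ip{e_i}{\tilde v_i}&=b(R_i)\sqrt{R_i}-\|h_i\|U_i+o(1).\notag
\end{align}
Then \eqref{eq:seq}, \eqref{eq:mono} and \eqref{eq:unit} give
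\begin{equation}\label{eq:inc}
\begin{aligned}
n(R_{i+1}-R_i)&=-2\theta\sqrt{S_i}\,W_i\big(b(R_i)\sqrt{R_i}-\|h_i\|U_i\big)+\theta^2S_iW_i^2+E_i,\\
n(S_{i+1}-S_i)&=-\theta(2-\theta)S_iW_i^2+E_i',
\end{aligned}
\end{equation}
where $|E_i|+|E_i'|\le o(1)\sqrt{S_i}\,(1+Z_i^2+U_i^2)$.

\emph{Step 5: bounded times.}
Given $\mathcal F_i$, the means of $W_i$, $W_i^2$ and $W_iU_i$ are $\sqrt{s_i}$, $1+s_i$ and $0$. Also $\sqrt{S_is_iR_i}\,b(R_i)=s_iR_i$. So the main terms in \eqref{eq:inc} have conditional mean $f(R_i,S_i,\theta)$, where $f$ is the vector field of \eqref{eq:ode}.

Center these terms and multiply them by the $\mathcal F_i$-measurable indicator of $\{i<\iota,\ S_i\le2,\ \|h_i\|\le2/\sqrt\rho\}$. On the good event this indicator equals one for $i<\iota$. The results are martingale differences with bounded variance. We apply Doob's inequality to them, and Markov's inequality to $\sum_{i<Tn}(1+Z_i^2+U_i^2)$. Uniformly in $i\le\min(\iota,Tn)$, this gives
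\[
(R_i,S_i)=(1,1)+\frac1n\sum_{l<i}f\big(R_l,S_l,\theta(l/n)\big)+o_P(1).
\]
The solution of \eqref{eq:ode}, sampled at the times $i/n$, satisfies the same relation with error $O(1/n)$. The field $f$ is Lipschitz on $[\rho,1/\rho]\times[0,2]$, uniformly in $\theta$. By Gronwall's inequality the two sequences differ by $o_P(1)$ up to and including index $\min(\iota,Tn)$. Since $R(t)\in[2\rho,1/(2\rho)]$, an exit by that time has vanishing probability. This proves the first claim.

\emph{Step 6: all later times.}
Now $\rho$ does not depend on $T$. Since $W_i\ge Z_i$, equations \eqref{eq:mono} and \eqref{eq:corr} imply, on the good event and for $i\le\iota$,
\[
\sqrt{S_i}\le2\Gamma_i,\qquad \Gamma_i=\prod_{l<i}\Big(1-\frac{\mu}{2n}\mathbf 1\{Z_l\ge1\}\Big)^{1/2}.
\]
The $Z_l$ are independent standard normals, so $\E\Gamma_i\le e^{-ci/n}$ for a constant $c>0$. By \eqref{eq:inc}, on the good event,
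\[
\sum_{Tn\le i<\iota}|R_{i+1}-R_i|\le\frac{O(1)}n\sum_{i\ge Tn}\Gamma_i(1+Z_i^2+U_i^2).
\]
The right side has expectation $O(e^{-cT})$. Given $\epsilon\in(0,\rho/3)$, choose an integer $T$ so large that it is at most $\epsilon$ with probability at least $1-\epsilon$. By Lemma~\ref{lem:ode}, we may also require that $S(T)\le\epsilon$ and that $R(t)$ varies by at most $\epsilon$ after time $T$.

Combine this with Step 5 and the monotonicity of $S_i$. With probability at least $1-\epsilon-o(1)$, both coordinates stay within $3\epsilon$ of the solution for all $i\le\iota$. Then $R_\iota\in[\rho,1/\rho]$, so $\iota=J$. Letting $\epsilon\to0$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Put $\nu=\sigma^2/\beta$ and $\kappa=1/(1+\nu)$. By \eqref{eq:s}, $s\nu\le S$. The function $D=R-\kappa(\nu+S)$ has $D(0)=0$, and \eqref{eq:ode} gives
\[
D'=-2\theta sD+2\theta\kappa(S-s\nu)+\theta^2(1-\kappa)(1+s)S\ge-2\theta sD .
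\]
Thus $D\ge0$, and $R(t)\ge\kappa\nu=\sigma^2/(\beta+\sigma^2)$ for every schedule. Theorem~\ref{thm:ode} now applies to all rounds. It gives \eqref{eq:floor} and the stated limits, with $R_\infty=\lim_tR(t)$.

For the upper bound, let $\theta\equiv1$ and $\Lambda(t)=\int_t^\infty s$. We have $(\nu+S)'=-S-sS\le-s(\nu+S)$, so $\Lambda(0)\le\log(1+1/\nu)$. From $R'\ge-2sR$ we get $R(t)e^{-2\Lambda(t)}\le R_\infty$. Substitute $S=s(R+\sigma^2)/\beta$ in \eqref{eq:gap} and integrate. Since $G(\infty)=R_\infty$,
\[
\beta R_\infty=\int_0^\infty2s\,e^{-2\Lambda(t)}(R+\sigma^2)\,dt\le2\Lambda(0)R_\infty+\sigma^2 .
\]
Rearranging finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clean}]
Let $q=S/R$, which lies in $(0,1]$ by Lemma~\ref{lem:ode}. Then $s=\beta q$, and \eqref{eq:ode} becomes
\[
q'=-\theta^2qP_\theta(q),\qquad(\log R)'=-2\theta\beta q+\theta^2q(1+\beta q),\qquad q(0)=1 .
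\]
Both $P_\theta(0)$ and $P_\theta(1)$ are positive. For $0<q<1$,
\[
\frac{P_\theta(q)}{q(1-q)}=\frac{2/\theta-1}{q}+\frac{2/\theta}{1-q}-\beta .
\]
By Cauchy--Schwarz, the minimum of the right side is $\beta_c(\theta)-\beta$.

(a) On $[0,1]$ we have $P_\theta\ge P_{\bar\theta}\ge\delta$ for some $\delta>0$. So $\int_0^\infty q\le1/(\tmin^2\delta)$. Since $(\log R)'\ge-4\beta q$, we get $R\ge\exp(-4\beta/(\tmin^2\delta))$, and Theorem~\ref{thm:ode} applies to all rounds. For $\theta\equiv1$, the ratio $q$ decreases from $1$ to $0$, and
\[
\frac{d\log R}{dq}=\frac{2\beta-1-\beta q}{P_1(q)}=\frac{3\beta-1-P_1'(q)}{2P_1(q)} .
\]
Integrating from $1$ to $0$, with $P_1(1)=2$ and $P_1(0)=1$, gives \eqref{eq:closed}.

(b) Both roots of $P_\theta$ now lie in $(0,1)$. The root $q_+$ is an equilibrium, so $q(t)\ge q_+$ for all $t$. Hence $R\le S/q_+$ and $S'\le-\theta(2-\theta)(1+\beta q_+)S$. Apply the first claim of Theorem~\ref{thm:ode}.
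\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Define $H$ and $\psi_i$ as above. Statements (i) and (ii) of Step 2 do not use Assumption~\ref{as:small}, so they remain available.

\emph{One round.}
Condition on a state $e$, $r=Ae$, with $R=\|e\|^2\in[\rho,1/\rho]$ and $0<S=\|r\|^2\le2$. Collect the $N$ rescaled updates as the columns of a matrix $V$. Apply a fixed orthogonal map to the coefficient space, so that the all-ones direction becomes the first basis vector $f_1$. By \eqref{eq:v}, in operator norm,
\[
V=\sqrt\gamma\,b(R)\,\hat ef_1^\top+\Xi/\sqrt d+o_P(1),\qquad
AV=Y+o_P(1),\qquad Y=\sqrt u\,\hat rf_1^\top+\Psi/\sqrt n .
\]
Here $\Xi$ and $\Psi$ are each standard Gaussian. Projecting out $\hat r$ and using \eqref{eq:ds} shows that the least singular value of $Y$ is at least $1-\sqrt\gamma-o_P(1)$. So the optimal coefficient vector is $-\sqrt S\,(x+o_P(1))$, where $x$ minimizes $\|\hat r-Yx\|$.

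Write $Y=[y_1,Y_2]$ with $y_1=\sqrt u\,\hat r+\psi/\sqrt n$, and split $x=(x_1,x_2)$ accordingly. Let $\Pi^\perp$ project onto the orthogonal complement of the columns of $Y_2$. This is a uniformly random projection of rank $n-N+1$, independent of $\psi$. The Gram matrix of $\Pi^\perp\hat r$ and $\Pi^\perp\psi/\sqrt n$ is therefore $(1-\gamma)I+o_P(1)$, and
\[
x_1=\frac{\ip{\Pi^\perp y_1}{\hat r}}{\|\Pi^\perp y_1\|^2}=\frac{\sqrt u}{1+u}+o_P(1).
\]
Thus $\hat r-x_1y_1=z+o_P(1)$, where $z=(\hat r-\sqrt u\,\psi/\sqrt n)/(1+u)$. The vector $z$ is independent of $Y_2$, and $\|z\|^2=1/(1+u)+o_P(1)$. The new server loss is $S\|\Pi^\perp z\|^2+o_P(1)=S^++o_P(1)$.

Next, $x_2=Y_2^\dagger z+o_P(1)$. By rotational invariance we may treat $\hat z$ as uniform on the sphere and independent of $Y_2$. As $\|Y_2^\dagger\|$ is bounded with high probability, $\|Y_2^\dagger\hat z\|^2=\frac1n\operatorname{tr}(Y_2^\top Y_2)^{-1}+o_P(1)$. Each diagonal entry of this inverse has the law of $n/\chi^2_{n-N+2}$, so the normalized trace tends to $\gamma/(1-\gamma)$.

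Finally, the columns of $[\hat e,\Xi/\sqrt d]$ have Gram matrix $I+o_P(1)$, because $N/d\to0$. Using $\sqrt{\gamma S}\,b(R)=\sqrt{uR}$, the new risk is
\[
R(1-\sqrt u\,x_1)^2+S(x_1^2+\|x_2\|^2)+o_P(1)=R^++o_P(1).
\]
Induction proves the claim for each fixed $k$.

\emph{All rounds.}
The iterates of \eqref{eq:map} are bounded, since $S^+\le(1-\gamma)S$ and $R^+\le R+S/(1-\gamma)$. Suppose that the iterates of $R$ are also bounded away from zero, and choose $\rho$ so that they lie in $[2\rho,1/(2\rho)]$. In each round, the following bounds fail with conditional probability at most $e^{-cn}$:
\[
\sigma_{\min}(Y)\ge\tfrac12(1-\sqrt\gamma),\qquad\|\Xi\|\le2\sqrt d,\qquad\|\Psi\|\le3\sqrt n,\qquad\|\Pi^\perp\hat r\|^2\le1-\tfrac34\gamma .
\]
Since $\log J=o(n)$, with probability tending to one they hold, together with (i) and (ii), in every round until the risk leaves $[\rho,1/\rho]$. In those rounds,
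\[
F_S(\w^{k+1})\le(1-\gamma/2)F_S(\w^k),\qquad\|\w^{k+1}-\w^k\|\le O(1)\sqrt{F_S(\w^k)} .
\]
The total movement after a large fixed round is thus arbitrarily small. No exit occurs, and the convergence is uniform over $k\le K$. It remains to study \eqref{eq:map}.

(a) Take $\nu,\kappa$ as in the proof of Theorem~\ref{thm:noisy}, so that $\nu u\le\gamma S$. The inequality $R\ge\kappa(\nu+S)$ holds initially. If it holds at some step, then
\[
(1+u)^2R^+\ge\kappa\big[\nu+(1+\gamma)(1+u)S\big]\ge\kappa\big[\nu(1+u)^2+(1-\gamma)(1+u)S\big],
\]
where the last step uses $2\gamma(1+u)S\ge\nu u(2+u)$. So $R^+\ge\kappa(\nu+S^+)$, which proves \eqref{eq:floor}.

For the second bound, let $D=(1-\gamma)R-S$. Then
\[
(1+u)^2D^+=D+\gamma S(2+u)\ge D+\nu u(2+u),
\]
so $\nu-D^+\le(\nu-D)/(1+u)^2$. Initially $D=-\gamma$ and $u=\gamma\beta/(1+\sigma^2)$. Every later iterate therefore satisfies
\[
(1-\gamma)R\ge D\ge\nu-\frac{\nu+\gamma}{(1+\gamma\beta/(1+\sigma^2))^2}=\frac{\sigma^2}\beta-O(\beta^{-2}).
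\]

(b) With $q=S/R$, the map \eqref{eq:map} gives
\[
\frac1{q^+}=\frac1{1-\gamma}\Big[\frac1{1-\gamma}+\frac{1-q}{q(1+\gamma\beta q)}\Big].
\]
So $q\mapsto q^+$ is increasing and maps $(0,1]$ into itself. Put $g=1-\gamma$ and $p=q/g$. Clearing denominators shows that $q^+\ge q$ if and only if $\beta gp(g-p)\ge1+p$. This requires $p<g$, and is then equivalent to
\[
\beta\ge\frac1{g^2}\Big(\frac1p+\frac{1+g}{g-p}\Big).
\]
The minimum of the right side over $0<p<g$ is $(1+\sqrt{1+g})^2/g^3$, the stated threshold.

At or above the threshold, some $q_*\in(0,1)$ has $q_*^+\ge q_*$. By monotonicity all iterates satisfy $q\ge q_*$, so $R\le S/q_*\to0$. Below the threshold, $q^+/q$ extends continuously to $[0,1]$, with value $g$ at $0$, and is less than $1$ everywhere. Hence $q$ decays geometrically. Since $R^+\ge R/(1+\gamma\beta q)^2$, the iterates of $R$ stay bounded away from zero.
\end{proof}

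\end{document}
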